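# Infinite-Length Sparsity Evolution in Probabilistic Neural Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic neural pruning (Mo et al., 2025) moves particles so that their law follows the optimal mask distribution $\pi_t$ as the sparsity $t$ grows. We ask how far the particles would have to travel. We take the Gaussian regularizer, the quadratic soft sparsity and a polynomial loss, with $\pi_t$ carried by a sparsity sphere. Then $\pi_t$ either has a polynomial density on that sphere or is singular. For axially symmetric losses, we prove that the path $t\mapsto\pi_t$ has infinite Wasserstein length if and only if it visits both phases. The cause is a cascade of rings, which we count up to a bounded additive error. For arbitrary polynomial losses, a generic change of phase requires infinite kinetic energy. Both effects occur for the squared weight-reconstruction loss.

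## 1 Introduction

Gradual pruning replaces one hard combinatorial problem by many small updates. Mo et al. (2025) give this idea a distributional form. At sparsity $t$, they define $\pi_t$ as the minimizer of an expected loss plus a repulsive kernel energy. They propose to follow it with the Sparsity Evolutionary Fokker-Planck-Kolmogorov equation (SFPK), $\partial_t\pi_t=-\nabla\cdot[T\pi_t]$, whose particles have speed at most a chosen radius $r_t$.

How long is the path that these particles are asked to follow? The length depends only on the variational problem, and it bounds from below the expected distance traveled under any exact tracking scheme. One would expect it to be finite. The objective is strictly convex, the masks lie in a compact set, and the data can be taken analytic. In finite dimensions, these properties force a solution path to have finite length.

We show that they do not do so here. The Gaussian kernel penalizes an error in a moment of degree $k$ about $k$ times more than an error in degree $k+1$. The optimum therefore matches nearly as many moments of the unconstrained, signed optimum as positivity allows. Near a change of phase, this number $n$ diverges. With axial symmetry, a bounded increase in $n$ moves the population by at least a constant times $1/n$, and these distances form a divergent series.

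**Contributions.** 1) We identify a degree $D(t)$ that determines the spatial resolution of $\pi_t$ and, in the axial case, its number of rings up to $O(1)$ (Section 4.2). 2) For every polynomial loss, we show that no square-integrable velocity field carries $\pi_t$ through a generic change of phase (Proposition 3). 3) For axial losses, we characterize exactly when the path has finite length (Proposition 4). This also rules out corrections by birth and death or by bounded diffusion (Corollary 1).

## 2 Related Work

Analytic kernels often force optimal measures onto small sets. Rose (1994) describes a dichotomy between continuous and discrete optima in rate-distortion theory, and Bilyk et al. (2021) study small supports on spheres. The closest setting to ours is that of Álvarez-López et al. (2026). They use the same spherical kernel with a perceptron potential, prove singularity and atomicity results, and bound the number of heavy atoms. The signed equilibrium used below is a standard device for Riesz energies (Brauchart et al., 2009).

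Counting support points is harder. For the amplitude-constrained Gaussian channel, Dytso et al. (2020) obtain an upper bound by counting zeros of the optimality condition, and Firdaus et al. (2026) obtain a lower bound from moments. Those bounds have different exponents. We use both ideas, and in our problem they meet up to an additive constant. Our degree is defined through a variant of the hierarchy of Lasserre (2011), analyzed on the sphere by de Klerk & Laurent (2019). We also borrow quasi-orthogonality from quadrature theory (Shohat, 1937), and the principle that small zero sets force transport (Sagiv & Steinerberger, 2020).

Bolte & Pauwels (2022), extending an example of Torralba, construct $C^k$ convex functions whose Tikhonov paths have infinite length. Those functions are built for that purpose, whereas ours include an isotropic quadratic. We know of no earlier length criterion for a path of kernel equilibrium measures.

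## 3 Preliminaries

**Basic Notations.** Let $d\ge2$, let $S$ be the unit sphere of $\mathbb R^d$, and let $\sigma$ be its uniform probability measure. We write $\mathbb P_m$ for polynomials of degree at most $m$ restricted to $S$, and $\Pi_k$ for the projection onto spherical harmonics of degree $k$. For a signed measure $\nu$ of total mass zero, $\|\nu\|_*$ is the supremum of $\int\phi\,d\nu$ over 1-Lipschitz $\phi$. Thus $W_1(\mu,\mu')=\|\mu-\mu'\|_*$.

**Probabilistic Soft Neural Pruning.** We use the sparsity $1-\|\mathbf m\|^2/d$ and the kernel $\exp(-\|\mathbf m-\mathbf m'\|^2/d)$ of Mo et al. (2025). In the variable $z=\mathbf m/\sqrt d$, their problem is to minimize
$$\int L\,d\pi+\frac\lambda2\iint e^{-|z-z'|^2}\,\pi(dz)\,\pi(dz')\tag{1}$$
over probability measures on the shell $\{z:1-|z|^2\in[t,t+\rho]\}$, where $\lambda>0$. We admit all Borel probability measures. Compactness and strict positive definiteness give a unique minimizer $\pi_t$.

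The loss $L$ is a polynomial of degree at most $q\ge1$. Examples are second-order loss surrogates and deep linear networks with squared error. We do not model the mask polarizer.

**The Sparsity Sphere.** Fix a compact interval $I\subset[0,1)$ and put $R=R_t=\sqrt{1-t}$. Throughout, we assume:

> **(S)** For every $t\in I$, $\pi_t$ is carried by $\{|z|=R_t\}$.

This is automatic for $\rho=0$. It holds for every $\rho\ge0$ if
$$d>8\qquad\text{and}\qquad\Delta L<2e^{-4}(d-8)\lambda\ \text{ on the unit ball}.\tag{2}$$
Indeed, $\Delta_ze^{-|z-y|^2}\le-2e^{-4}(d-8)$ for $|z|,|y|\le1$. Under (2), the first variation of (1) is therefore strictly superharmonic. Its minimizers, which carry $\pi_t$, lie on the outer sphere.

Let $\mu_t$ be $\pi_t$ rescaled to $S$. By uniqueness, it is weakly continuous in $t$. Constants $c,C>0$ may depend on $d,L,\lambda,I$, but never on $t$.

**Length of the Sparsity Evolution.** We define
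$$\operatorname{Len}(I)=\sup_{t_0<\dots<t_k\text{ in }I}\ \sum_iW_1(\pi_{t_i},\pi_{t_{i+1}}),\qquad\omega(h)=\sup_{\substack{t,t'\in I\\|t-t'|\le h}}W_1(\pi_t,\pi_{t'}).$$

**Remark 1.** Proposition 6 of Mo et al. (2025) asserts exact tracking under hypotheses that include their (A1) and (A4). It does not settle our question, because these two hypotheses are incompatible. If $\ell(t)$ is the least loss at sparsity $t$, then (A1) makes $\ell$ strictly increasing. Their (A4) requires $\ell(t')-\ell(t)<\beta(t'-t)^2$ for all $t<t'$, and summing over fine partitions makes $\ell$ nonincreasing.

## 4 Methodology

We first describe the two phases, then the structure of $\pi_t$ near their boundary, and finally the cost of crossing it. All proofs are in Appendix A.

### 4.1 Two Phases of the Optimal Mask Distribution

By the Funk–Hecke formula, the operator $K_t\nu(x)=\int_Se^{-R^2|x-y|^2}\nu(dy)$ acts on harmonics of degree $k$ with eigenvalue
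$$w_k=e^{-2R^2}\,\Gamma(d/2)\sum_{j\ge0}\frac{R^{2k+4j}}{j!\,\Gamma(j+k+d/2)}.\tag{3}$$

**Definition 1 (Signed Equilibrium).** Put
$$g_t=\sum_{k=1}^qw_k^{-1}\,\Pi_k[L(R\,\cdot)],\qquad f_t=1-\frac{g_t}\lambda,\qquad\Lambda(t)=\max_Sg_t.$$
The level $t$ is **diffuse** if $\Lambda(t)\le\lambda$, and **singular** otherwise. A **transition** is a diffuse level $t_c\in I$ that is an endpoint of an interval of singular levels in $I$. It is **transversal** if $\Lambda(t)-\lambda\ge c|t-t_c|$ near $t_c$ on that interval.

**Proposition 1 (Two Phases).** *At a diffuse level, $\mu_t=f_t\sigma$. At a singular level, $\sigma(\operatorname{supp}\mu_t)=0$. If $I$ contains both phases, it contains a transition. For fixed $L$ and $I$, and all but finitely many $\lambda$, every transition is transversal.*

### 4.2 Resolution of the Optimal Population

**Definition 2 (Positivity Degree).** Let
$$\gamma_m(t)=\min\Big\{\int pf_t\,d\sigma:\ p\in\mathbb P_m,\ p\ge0,\ \int p\,d\sigma=1\Big\}.$$
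For singular $t$, let $D(t)=\min\{m:\gamma_m(t)<0\}$.

Equivalently, $D(t)$ is the first degree at which the moments of $f_t\sigma$ cease to be those of a probability measure. It tends to infinity at every transition.

Call $L$ **axial** if it is invariant under all orthogonal maps fixing some unit vector $\mathbf e$. In that case $\mu_t$ is a mixture of uniform measures on **rings** $\{x\in S:\mathbf e\cdot x=u\}$, where the poles count as rings. Let $N(t)$ be the number of rings in its support.

**Proposition 2 (Resolution and Ring Count).** *For every singular $t\in I$ with $D(t)$ sufficiently large,*
$$\frac c{D(t)}\le\|\mu_t-f_t\sigma\|_*\le\frac C{D(t)}.\tag{4}$$
*If $L$ is axial, then also*
$$\big|N(t)-D(t)/2\big|\le C.\tag{5}$$

### 4.3 The Cost of Following the Sparsity Evolution

**Proposition 3 (Infinite Kinetic Energy).** *Let $L$ be any polynomial and let $t_c$ be a transversal transition. For $t$ near $t_c$ on the singular side,*
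$$W_1(\pi_t,\pi_{t_c})\ge c\,|t-t_c|^{1/2}.$$
*A matching upper bound holds if $f_{t_c}$ has positive definite spherical Hessian at each of its zeros. With or without that condition, no field $v$ with $\int_I\int|v_t|^2\,d\pi_t\,dt<\infty$ satisfies $\partial_t\pi_t=-\nabla\cdot[v_t\pi_t]$.*

Our main result needs no transversality or nondegeneracy for its first two assertions.

**Proposition 4 (Length Dichotomy).** *Let $L$ be an axial polynomial.*

1. *$\operatorname{Len}(I)=\infty$ if and only if $I$ contains both a diffuse and a singular level.*
2. *If $t_c$ is a transition with singular side $(t_c,t_*]$, then $\operatorname{Len}([t_c+h,t_*])\ge c\log(1/h)$ for small $h$. The same holds with the sides reversed.*
3. *If $I$ contains a transversal transition, then $\omega(h)\ge ch^{1/3}$ for small $h$.*

**Corollary 1 (Limits of Particle Simulation).**

1. *Suppose $I$ contains a transversal transition and $r$ is large. Every path $\tilde\pi_t$ that is $r$-Lipschitz in $W_1$ satisfies $\sup_IW_1(\tilde\pi_t,\pi_t)\ge c/r$. For axial $L$, the bound improves to $c/\sqrt r$. This includes SFPK with $r_t\le r$ and any number of particles.*
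2. *Suppose $L$ is axial and $I$ contains both phases. Then $\pi_t$ solves no equation $\partial_t\pi_t=-\nabla\cdot[v_t\pi_t]+\nu_t$, with signed measures $\nu_t$ on the unit ball, for which $\int_I(\|v_t\|_{L^1(\pi_t)}+\|\nu_t\|_{TV})\,dt<\infty$.*
3. *Suppose $L$ is axial and $I$ contains a transversal transition. Then $\pi_t$ solves no Fokker-Planck-Kolmogorov equation $\partial_t\pi_t=-\nabla\cdot[v\pi_t]+\sum_{i,j}\partial_i\partial_j[a_{ij}\pi_t]$ with bounded measurable coefficients.*

## 5 A Worked Example

Suppose all weights of the dense model $\boldsymbol\theta^*$ have modulus one. The weight-reconstruction loss is then
$$L=\|\mathbf m\odot\boldsymbol\theta^*-\boldsymbol\theta^*\|^2/d=|z-\mathbf e|^2,\qquad\mathbf e=\mathbf 1/\sqrt d.$$
Its best single soft mask moves along a straight segment.

**Proposition 5 (Reconstruction Loss).** *Assume either $\rho=0$ and $d\ge2$, or $\rho\ge0$ and $d\ge36$. Let $\lambda\ge2\sqrt e\,d$. Then*
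$$\operatorname{Len}([3/4,t_*])=\infty\qquad\text{whenever }1-d^2/\lambda^2<t_*<1.$$
*Here $\Lambda(t)=2R/w_1$. As a singular level $t$ approaches a transition,*
$$N(t)=\frac{j_{(d-3)/2}}{\arccos(\lambda/\Lambda(t))}+O(1),$$
*where $j_\alpha$ is the first positive zero of the Bessel function of order $\alpha$.*

**Remark 2.** These results concern tracking the distribution, and they do not contradict the empirical accuracy of SFPK-pruner. The example needs much stronger regularization than Mo et al. (2025) use. Also, by (3) and (8) below, matching $m$ moments of $f_t\sigma$ already gives an objective gap that is factorially small in $m$.

## 6 Conclusions

The optimal mask distribution can move continuously and still travel an infinite distance over a bounded range of sparsities. For axial polynomial losses, this happens exactly when the phase changes. Without symmetry, we have proved infinite kinetic energy at transversal transitions, but not infinite length. We also leave open upper bounds matching parts 2 and 3 of Proposition 4.

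## A Theoretical Results

### A.1 Standard Tools

Distances on $S$ are geodesic. For (T1)–(T3), see Dai & Xu (2013).

- **(T1)** For $k\ge1$, $\|\Pi_k\nu\|_\infty\le Ck^{d-2}\|\nu\|_{TV}$ and $\|\Pi_k\nu\|_2^2\le Ck^{d-2}\|\nu\|_{TV}^2$.
- **(T2)** For $p\in\mathbb P_m$ and $m\ge1$, $\operatorname{Lip}(p)\le m\|p\|_\infty$ and $\|p\|_\infty\le Cm^{d-1}\|p\|_1$.
- **(T3)** There is a Jackson kernel $\mathcal J_m(x\cdot y)\ge0$ of degree at most $m$, with integral one and $\int\mathcal J_m(x\cdot y)\operatorname{dist}(x,y)^2\,\sigma(dy)\le Cm^{-2}$.
- **(T4)** A trigonometric polynomial $P$ of degree at most $m$ satisfies $\sup|P|\le(C/|F|)^{2m}\sup_F|P|$ for every subset $F$ of the circle of positive measure (Nazarov, 1993).
- **(T5)** If $G\not\equiv0$ is a polynomial of degree at most $m$ on $\mathbb R^d$ and $m\delta\le1$, the $\delta$-neighborhood of $\{G=0,\ |z|\le2\}$ has volume at most $C_d\,m\delta$ (Wongkew, 1993).
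- **(T6)** Write $u=\mathbf e\cdot x=\cos\theta$, and let $Y_j(u)$ be the Gegenbauer polynomials orthonormal for $\sigma$. Then $(\sin\theta)^{d-2}Y_j(\cos\theta)^2\le C_d$ (Szegő, 1975, §7.32–7.33). The largest zero of $Y_k$ is $\cos\vartheta_k$, where $\vartheta_k=j_{(d-3)/2}/k+O(k^{-2})$ (Frenzen & Wong, 1985).
- **(T7)** In the o-minimal structure $\mathbb R_{\rm an}$, definable families of nonempty sets have definable selections. A definable function of one variable is $C^1$ off a finite set, and its derivative has constant sign (possibly zero) on each remaining interval (van den Dries & Miller, 1996).

Formula (3) gives $w_k\asymp R^{2k}/\Gamma(k+d/2)$. Together with termwise comparison, this yields
$$\frac c{k+1}\le\frac{w_{k+1}}{w_k}\le\frac1{k+1},\qquad\sum_{k\ge m}k^{d-2}w_k\le Cm^{d-2}w_m\quad(m\ge1).\tag{6}$$
We have $\|f_t-f_{t'}\|_\infty\le C|t-t'|$, so every $\gamma_m$ is $C$-Lipschitz in $t$. Rescaling gives
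$$cW_1(\mu_t,\mu_{t'})-C|t-t'|\le W_1(\pi_t,\pi_{t'})\le W_1(\mu_t,\mu_{t'})+C|t-t'|.\tag{7}$$
It therefore suffices to prove the metric estimates for $\mu_t$. We drop the index $t$ when it is fixed.

### A.2 Proof Details

**Proof of Proposition 1.** The function $\lambda K(f\sigma)+L(R\,\cdot)$ is constant. Up to an additive constant, (1) is therefore $\lambda/2$ times
$$\mathcal E[\nu]=\sum_{k\ge1}w_k\|\Pi_k(\nu-f\sigma)\|_2^2.\tag{8}$$
If $f\ge0$, the minimizer is $f\sigma$. Otherwise $E:=\mathcal E[\mu]>0$. Put $U=K(\mu-f\sigma)$ and $\Phi=U-\min_SU$. Varying $\mu$ toward point masses shows that $U$ is minimal on $\operatorname{supp}\mu$. Since $E=\int\Phi\,d(\mu-f\sigma)$, we obtain
$$\Phi\ge0,\qquad\Phi=0\ \text{on }\operatorname{supp}\mu,\qquad\int\Phi f\,d\sigma=-E.\tag{9}$$
Thus $\Phi$ is analytic and not identically zero, and its zero set is $\sigma$-null.

The diffuse levels form a closed set. A diffuse level nearest to a given singular level is a transition. Finally, $\Lambda$ is continuous and definable on $I$. Exclude its values at the endpoints of $I$ and at the finitely many break points in (T7). For any other $\lambda$, every solution of $\Lambda(t)=\lambda$ has $\Lambda'(t)\ne0$. ∎

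The first lemma shows that $\gamma_m$ crosses zero with a polynomial margin.

**Lemma 1.** *Put $A=4q+d$. For $m\ge1$, nonnegative $p\in\mathbb P_m$ and $g\in\mathbb P_q$,*
$$\int pg^2\,d\sigma\ge c\,m^{1-A}\|p\|_\infty\|g\|_\infty^2.\tag{10}$$
*If $\min f\le0$ and $m$ is large, then*
$$\gamma_m\le\min f+Cm^{-2},\qquad\gamma_{m+q}\le\gamma_m-m^{-A}.\tag{11}$$

*Proof.* Take a great circle through maximizers of $p$ and $|g|$. By (T2), $p\ge\|p\|_\infty/2$ on an arc of length $1/m$. Trigonometric interpolation at $2q+1$ equally spaced points of this arc shows that $|g|\ge cm^{-2q}\|g\|_\infty$ at one of them. Applying (T2) to $pg^2$ gives (10).

The first bound in (11) is due to de Klerk & Laurent (2019). To see that it is uniform in $t$, center the kernel (T3) at a minimizer of $f$ and use Taylor's theorem.

For the second, let $p$ attain $\gamma_m$. Put $g=f-\gamma_m$ and $M=\|g\|_\infty$. Since $\min f\le0$ and $\max f\ge1$, we have $M\ge1/2$. Since $\int pg\,d\sigma=0$, the polynomial $p(1-g/M)$ is a probability density in $\mathbb P_{m+q}$. Hence
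$$\gamma_{m+q}\le\gamma_m-M^{-1}\int pg^2\,d\sigma.$$
Now use (10) and $\|p\|_\infty\ge1$. ∎

In particular, $D(t)$ is finite at singular levels. At a transition, $f_{t_c}>0$ almost everywhere, so $\gamma_m(t_c)>0$ for every $m$. By continuity, $D(t)\to\infty$ as $t\to t_c$.

Whenever we write $n=D(t)$ below, $t$ is singular and $n$ is large. By (11),
$$\gamma_{n-1-q}\ge n^{-A},\qquad\gamma_{n-1}\ge0,\qquad\gamma_{n+q}\le-n^{-A}.\tag{12}$$

**Lemma 2 (Moment Matching).** *We have $n^{-C}w_n\le E\le n^Cw_n$. For each $B>0$ there is an integer $J_B$ such that, for large $n$,*
$$\Big|\int p\,d(\mu-f\sigma)\Big|\le n^{-B}\|p\|_2\qquad\text{for all }p\in\mathbb P_{n-J_B}.\tag{13}$$

*Proof.* The functional $p\mapsto\int pf\,d\sigma$ is positive on $\mathbb P_{n-1}$ and sends $1$ to $1$. By Hahn–Banach, it is represented by a probability measure $\nu$. Then (T1) and (6) give $E\le\mathcal E[\nu]\le Cn^{d-2}w_n$.

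By (8) and Cauchy–Schwarz, every $p\in\mathbb P_m$ satisfies
$$\Big|\int p\,d(\mu-f\sigma)\Big|\le\|p\|_2\sqrt{E/w_m}.$$
Taking $m=n-J_B$ and using (6) proves (13). Next take $m=n+q$ and let $p$ attain $\gamma_m$. The left side is at least $n^{-A}$, and $\|p\|_2^2\le Cn^{d-1}$. This gives the lower bound on $E$. ∎

We will also use the following consequence of (T1) and (6):
$$\sum_{k\ge m}\|\Pi_k\Phi\|_\infty\le Cm^{d-2}w_m\qquad(m\ge1).\tag{14}$$

**Proof of Proposition 2.**

**Step 1: the upper bound in (4).** Let $\phi$ be 1-Lipschitz and, without loss of generality, vanish somewhere. Convolution with the kernel (T3) gives $p\in\mathbb P_{n-J_1}$ with $\|\phi-p\|_\infty\le C/n$ and $\|p\|_2\le C$. Apply (13) to $p$, and the bound $\|\mu-f\sigma\|_{TV}\le C$ to $\phi-p$.

**Step 2: the lower bound in (4).** By (9) and Lemma 2, $\|\Phi\|_\infty\ge n^{-C}w_n$. Set
$$P=\|\Phi\|_\infty^{-1}\sum_{k\le2n}\Pi_k\Phi,\qquad\eta=n^{-n/2}.$$
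Since $w_{2n}\le n^{-n}w_n$, (14) shows that $P$ is uniformly within $\eta$ of $\Phi/\|\Phi\|_\infty$. Thus
$$\operatorname{supp}\mu\subset Z:=\{P\le\eta\}=\{|P|\le\eta\}.$$
At a maximizer of $\Phi$ we have $P\ge1/2$. Apply (T4) on each great circle through that point, and integrate in polar coordinates. This gives $\sigma(Z)\le C(2\eta)^{1/(4n)}\le Cn^{-1/8}$.

A point outside $Z$ but within $\delta$ of it is within $\delta$ of $\{P=\eta\}$. The even polynomial $(P(x)-\eta)(P(-x)-\eta)$ is not identically zero on $S$. It extends to a homogeneous polynomial of degree $4n$. Applying (T5) to the zero cone of this extension gives, for $8n\delta\le1$,
$$\sigma\{\operatorname{dist}(\cdot,\operatorname{supp}\mu)<\delta\}\le Cn^{-1/8}+Cn\delta.$$
Choose $\delta=c_0/n$, with $c_0$ so small that the right side is at most $1/(2\|f\|_\infty)$. The function $\phi=\min\{\delta,\operatorname{dist}(\cdot,\operatorname{supp}\mu)\}$ is 1-Lipschitz, and
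$$\int\phi\,d\mu=0,\qquad\int\phi f\,d\sigma=\delta-\int(\delta-\phi)f\,d\sigma\ge\delta/2.$$

**Step 3: Fourier coefficients in the axial case.** By uniqueness, $\mu$ and $\Phi$ share the symmetry of $L$. On a great circle through $\mathbf e$, write $\Phi=\sum_{k\in\mathbb Z}a_ke^{ik\theta}$, where $a_{-k}=a_k$. We claim that, for a constant $C_0$,
$$|a_k|\le Ck^{d-2}w_k\ \ (k\ge1),\qquad\sup_k|a_k|\le n^{C_0}w_n,\qquad\max_{n\le k\le n+C_0}|a_k|\ge n^{-C_0}w_n.\tag{15}$$
The first bound follows from (14).

For the second, put $m=n-1-q$, $P=\sum_{k\le m}\Pi_k\Phi$ and $b=\|\Phi-P\|_\infty$. Then $b\le n^Cw_n$ and $P+b\ge0$. Since $f\in\mathbb P_m$, (9) and (12) give
$$n^{-A}\int(P+b)\,d\sigma\le\int(P+b)f\,d\sigma=b-E\le b.$$
By (T2), $\|\Phi\|_\infty\le\|P+b\|_\infty\le n^Cw_n$.

For the third, put instead $P=\sum_{|k|<n}a_ke^{ik\theta}$ and $b=\sum_{|k|\ge n}|a_k|$. This $P$ is a polynomial in $u=\cos\theta$, so it lies in $\mathbb P_{n-1}$. Also $\Phi\le P+b\le\Phi+2b$. Hence
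$$0\le\int(P+b)f\,d\sigma\le-E+2b\|f\|_1,$$
and $b\ge n^{-C}w_n$. For a large constant $C_0$, the first bound in (15) shows that indices $|k|>n+C_0$ contribute at most $b/2$. Enlarging $C_0$ if necessary proves the claim.

**Step 4: the upper bound on $N$.** The function $G(\zeta)=\sum a_k\zeta^k$ is holomorphic on $\mathbb C\setminus\{0\}$. Fix an integer $J\ge C_0$. For $\xi\in[n^{1/3},n^{1/2}]$, (6) and (15) give
$$\sum_{|k-n|>J}|a_k|\xi^k\le C(J)\big(n^{C_0-J/3}+n^{d-2-J/2}\big)w_n\xi^n.$$
If $J$ is a sufficiently large constant, this is $o(1)$ times the largest term with $|k-n|\le J$.

Two nonzero terms $|a_k|\xi^k$ are within a factor $4J+4$ of each other only when $\log\xi$ lies in an interval of bounded length. There are boundedly many pairs with indices in $[n-J,n+J]$, while $\log\xi$ ranges over an interval of length $(\log n)/6$. Choose $\xi$ outside all the exceptional intervals. Then one term, of index $k_*\le n+J$, exceeds the sum of all the others.

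Consequently $G$ has winding number $k_*$ on $|\zeta|=\xi$. Since $G(1/\zeta)=G(\zeta)$, its winding number on $|\zeta|=1/\xi$ is $-k_*$. It therefore has $2k_*$ zeros between these circles. The $N$ rings meet the great circle in at least $2N-2$ points. By (9), each is a zero of order at least two. Thus $4N-4\le2n+2J$.

**Step 5: the lower bound on $N$.** Let $u_1,\dots,u_N$ be the positions of the rings. Let $p$ be the probability density proportional to $\prod_i(u-u_i)^2$, so that $\int p\,d\mu=0$. If $2N\le n-\max\{J_{A+d},q+1\}$, then (12), (13) and (T2) give
$$n^{-A}\le\int pf\,d\sigma\le n^{-A-d}\|p\|_2\le Cn^{-A-1}.$$
This is impossible for large $n$. ∎

**Proof of Proposition 3.** By (11), $0\le\gamma_{n-1}(t)\le1-\Lambda(t)/\lambda+Cn^{-2}$. Transversality gives
$$|t-t_c|\le C\,D(t)^{-2}.\tag{16}$$
Since $\mu_{t_c}=f_{t_c}\sigma$, we have $W_1(\mu_t,\mu_{t_c})=\|\mu_t-f_t\sigma\|_*+O(|t-t_c|)$. The lower bound follows from (4).

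Under the Hessian condition, the zero set $Z_0$ of $f_{t_c}$ is finite and $f_{t_c}\ge c\operatorname{dist}(\cdot,Z_0)^2$. By (T2), a density in $\mathbb P_n$ puts at most half its mass within $c_1/n$ of $Z_0$, for small $c_1$. Therefore $0>\gamma_n(t)\ge cn^{-2}-C|t-t_c|$, and (4) gives the upper bound.

Finally, a square-integrable velocity would give, by Cauchy–Schwarz,
$$W_1(\pi_t,\pi_{t_c})\le\Big|\int_{t_c}^t\|v_s\|_{L^2(\pi_s)}\,ds\Big|=o(|t-t_c|^{1/2}).$$
This contradicts the lower bound. ∎

The next lemma is where the additive precision of (5) is needed.

**Lemma 3 (Displacement).** *Let $L$ be axial and let $t_c$ be a transition. There is an integer $J$ such that, for singular $t,t'$ sufficiently close to $t_c$,*
$$D(t')\ge D(t)+J\quad\Longrightarrow\quad W_1(\mu_t,\mu_{t'})\ge c/D(t).$$

*Proof.* Let $n=D(t)$ and let $u_1,\dots,u_N$ be the rings of $\mu_t$. Let $Q$ be proportional to $\prod_i(u-u_i)$, normalized so that $H=Qf_t$ has $\|H\|_2=1$. Applying (10) to $Q^2$ and $f_t$ gives $\|Q\|_\infty\le n^{A/2}$.

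Expand $H=\sum_{j\le N+q}h_jY_j$. Since $Q$ vanishes on $\operatorname{supp}\mu_t$,
$$h_j=-\int QY_j\,d(\mu_t-f_t\sigma).$$
With $B=A/2+1$, (13) gives $|h_j|\le1/n$ whenever $j\le n-J_B-N$. By (5), only boundedly many indices remain, and each has $|h_j|\le1$. Thus $\sum_j|h_j|\le C$, and (T6) yields
$$(\sin\theta)^{d-2}H(\cos\theta)^2\le C.\tag{17}$$

Put $\psi=(1-u^2)^dH^2$. It vanishes on $\operatorname{supp}\mu_t$ and has degree at most $n+C$. By (17) and (T2), $0\le\psi\le C$ and $\operatorname{Lip}(\psi)\le Cn$.

Inequality (17) also says that, under the probability measure $H^2\sigma$, the angle $\theta$ has a density bounded independently of $t$. The function $(\sin\theta)^{2d}f_{t_c}(\cos\theta)$ is fixed, continuous and nonnegative, with finitely many zeros. A fixed small neighborhood of those zeros has probability at most $1/2$. Hence $\int\psi f_{t_c}\,d\sigma\ge c_1>0$.

Choose $J$ so that $\deg\psi\le D(t')-J_1$. Applying (13) at $t'$ gives
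$$\int\psi\,d\mu_{t'}\ge c_1-C|t'-t_c|-C/D(t')\ge c_1/2.$$
Since $\int\psi\,d\mu_t=0$, dividing by $\operatorname{Lip}(\psi)$ proves the lemma. ∎

**Proof of Proposition 4.**

**Step 1: both phases occur.** Let $t_c$ be a transition with singular side $(t_c,t_*]$. The other orientation is identical. For $m\ge D(t_*)$, we have $\gamma_m(t_c)>0>\gamma_m(t_*)$. Let $\tau_m$ be the first zero of $\gamma_m$ in this interval.

The sequence $\tau_m$ is nonincreasing because $\gamma_{m+1}\le\gamma_m$. It tends to $t_c$ because $D$ is finite on $(t_c,t_*]$. For large $m$, (11) at $\tau_m$ gives
$$m<D(\tau_m)\le m+q.$$
With $J$ from Lemma 3, put $t_j=\tau_{j(J+q)}$. For all large $j$, that lemma gives
$$W_1(\mu_{t_j},\mu_{t_{j+1}})\ge c/j.\tag{18}$$
Summing proves that the length is infinite.

**Step 2: rates.** Applying (11) at $t_c$ gives $\gamma_m(t_c)\ge m^{-A}$. Since $\gamma_m$ is $C$-Lipschitz, $\tau_m-t_c\ge cm^{-A}$. Hence $t_j\ge t_c+h$ for large $j$ up to $ch^{-1/A}$. Summing (18) over this range proves part 2.

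In the transversal case, (16) gives $t_M-t_c\le CM^{-2}$. Some $j\in[M,2M]$ therefore has $t_j-t_{j+1}\le CM^{-3}$. Together with (18), this proves part 3.

**Step 3: only one phase occurs.** If every level is diffuse, $\mu_t=f_t\sigma$ is Lipschitz in $t$.

Suppose every level is singular. The restrictions of $\Phi_t$ to a great circle through $\mathbf e$ are entire functions of $\theta$. None vanishes identically, and they depend continuously on $t$, uniformly on compact subsets of $\mathbb C$. By Hurwitz's theorem and compactness of $I$, there is $N_0$ with $N(t)\le N_0$ on $I$.

The energy of a mixture of $N_0$ rings is analytic in $t$, the angles $\theta_i$ and the weights $\alpha_i$, on a neighborhood of their compact parameter set. Its minimizers therefore form a definable family, and each represents $\mu_t$. By (T7), we can select parameters that are bounded and piecewise monotone in $t$. These have bounded variation. The estimate
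$$W_1(\mu_t,\mu_{t'})\le C\sum_{i\le N_0}\big(|\theta_i(t)-\theta_i(t')|+|\alpha_i(t)-\alpha_i(t')|\big)$$
shows that the length is finite. ∎

**Proof of Corollary 1.** For part 1, let $\varepsilon$ be the maximal tracking error. Then $\omega(h)\le2\varepsilon+rh$. Use Proposition 3 with $h=c_1r^{-2}$, or Proposition 4 with $h=c_1r^{-3/2}$, for small $c_1$.

For part 2, test the equation against smooth 1-Lipschitz functions vanishing at the origin. This bounds $\operatorname{Len}(I)$ by the stated integral, contradicting Proposition 4.

For part 3, mollify a 1-Lipschitz test function at scale $\delta\le1$. The equation gives $\omega(h)\le C\delta+Ch/\delta$. Hence $\omega(h)\le Ch^{1/2}$, which contradicts $\omega(h)\ge ch^{1/3}$. ∎

**Proof of Proposition 5.** Here $\Delta L=2d$. Condition (2) holds when $d\ge36$ and $\lambda\ge2d$, so (S) holds in both cases.

Since $L(Rx)=R^2+1-2Ru$, we have $\Lambda=2R/w_1$ and $f=1+(\Lambda/\lambda)u$. Moreover, $w_1=e^{-2R^2}\int u\sinh(2R^2u)\,d\sigma$ and $\int u^2\,d\sigma=1/d$. It follows that
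$$\frac{2R^2e^{-2R^2}}d\le w_1\le\frac{1-e^{-4R^2}}{2d}\le\frac{2R^2}d,\qquad\text{so}\qquad\frac dR\le\Lambda\le\frac{de^{2R^2}}R.$$
Thus $t=3/4$ is diffuse, and every $t>1-d^2/\lambda^2$ is singular. Proposition 4 gives infinite length.

To compute $D$, we follow the linear case of de Klerk & Laurent (2019). By averaging, a competitor for $\gamma_{2k}$ may be taken to depend only on $u$. The Markov–Lukács theorem writes it as $p_1^2+(1-u^2)p_2^2$, with $\deg p_1\le k$ and $\deg p_2\le k-1$.

By Gauss quadrature, the least mean of $u$ under a density of the first type is the smallest zero of $Y_{k+1}$. For the second type it is the smallest zero of $Y_{k+1}'$, which is larger. Therefore
$$\gamma_{2k}=1-(\Lambda/\lambda)\cos\vartheta_{k+1}.$$
By (T6), $D/2=j_{(d-3)/2}/\arccos(\lambda/\Lambda)+O(1)$. The ring count follows from (5). ∎
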